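# The Price of Transitivity in Datalog Rewritings for Description Logics with Closed Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmetaj, Ortiz and Šimkus translated c-acyclic queries mediated by $\mathcal{ALCHOI}$ ontologies with closed predicates into Datalog with stable negation, in polynomial time. We ask what such a translation costs when some roles are transitive. The combined complexity remains ExpTime, which suggests that transitivity is free. We show, however, that a fixed $\mathcal{SHI}$ query with closed concept names is ExpTime-complete in *data* complexity. It therefore has no rewriting of any size unless NP = ExpTime. We then classify all *polarized* RBoxes, a class that contains every RBox whose role inclusions mention no inverses. A simple syntactic test places each of them at one of four levels: polynomial rewritings, exponential rewritings, doubly exponential rewritings, or ExpTime-complete data complexity. The two middle bounds are optimal, up to a polynomial in the top exponent, if ExpTime does not have subexponential nondeterministic circuits. For $\mathcal{SHO}$, which lacks inverse roles, polynomial rewritings always exist.

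## 1 Introduction

An *ontology-mediated query* (OMQ) evaluates a database query in all models of the data and of a background theory, usually written in a Description Logic (DL). Predicates whose data is known to be complete can be declared *closed*. For example, let $\mathsf{anc}$ ("has ancestor") be a transitive role, let $\mathsf{Heir}$ and $\mathsf{Founder}$ be closed, and consider the axiom
$$\mathsf{Heir}\sqsubseteq\exists \mathsf{anc}.\exists\mathsf{anc}.\mathsf{Founder}.$$
The following query asks whether some heir denies a true descent:
$$\exists x,y.\ \mathsf{Heir}(x)\wedge\mathsf{Founder}(y)\wedge\mathsf{anc}(x,y)\wedge\mathsf{denies}(x,y).$$
It is entailed over the facts $\mathsf{Heir}(a)$, $\mathsf{Founder}(b)$, $\mathsf{denies}(a,b)$, but no longer once we add $\mathsf{Founder}(c)$. Both variables range over individuals of the data, while the path that connects them may lie outside the data.

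Ahmetaj, Ortiz and Šimkus [1] introduced *c-acyclic* queries, a class that includes all queries whose variables are confined to the data in this way. For the DL $\mathcal{ALCHOI}$, they gave a polynomial time translation into Datalog with negation under the stable model semantics. They remark that their results carry over to transitive roles by the usual elimination of transitivity. That elimination preserves concept memberships, but not atoms such as $\mathsf{anc}(x,y)$ above. This leads to our question:

> *Which role axioms can be added to c-acyclic OMQs with closed predicates without losing Datalog rewritability, and how large must the rewritings be?*

The answer depends on how the transitive roles sit in the role hierarchy. Four small sets of role axioms, or *RBoxes*, illustrate the possibilities. Below, $\mathsf{mat}$ and $\mathsf{pat}$ stand for matrilineal and patrilineal ancestry.

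| Level | Example RBox | Worst-case rewriting |
|---|---|---|
| 0 | $\mathsf{relative}$ is transitive and symmetric | polynomial |
| 1 | $\mathsf{anc}$ is transitive | exponential |
| 2 | $\mathsf{anc}$ is transitive, $\mathsf{parent}\sqsubseteq\mathsf{anc}$ | doubly exponential |
| 3 | $\mathsf{mat}\sqsubseteq\mathsf{anc}$, $\mathsf{pat}\sqsubseteq\mathsf{anc}$, all three transitive | none, unless NP = ExpTime |

Our contributions are as follows.

- We show that every polarized RBox (Definition 1) behaves like one of these four. The lower bounds on size at levels 1 and 2 use a circuit hypothesis. The division into coNP data complexity at levels 0–2 and ExpTime-completeness at level 3 is unconditional.
- We obtain polynomial rewritings for $\mathcal{SHO}$ and exponential ones for $\mathcal{SOI}$, while $\mathcal{SHI}$ is ExpTime-complete in data complexity. Already for $\mathcal{SI}$, a polynomial time translation would imply NExpTime = 2ExpTime.
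- We show that the combined complexity is in ExpTime throughout. Thus the comparison of combined complexities, which [1] uses to exclude arbitrary conjunctive queries, detects none of these obstacles.

Under these assumptions, the remark in [1] requires a restriction on transitive roles in queries. The theorems of [1] are unaffected.

### 1.1 Related Work

**Closed predicates.** Lutz, Seylan and Wolter [13] study the data complexity of closed predicates for DLs up to $\mathcal{ALCHI}$, where it stays in coNP. Lukumbuzya, Ortiz and Šimkus [12] extend the polynomial translation of [1] to $\mathcal{ALCHOIQ}$. Neither logic has transitive roles. Benedikt et al. [3] prove ExpTime-hardness in data complexity for dependencies over relations of higher arity; see also [2]. The general idea of forcing a computation into the open part of a model, with closed relations supplying the addresses, comes from their work. We are not aware of an earlier data complexity lower bound above coNP for a fragment of $\mathcal{SHOI}$ with closed predicates.

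**Transitive roles.** Without closed predicates, conjunctive queries over $\mathcal{SHIQ}$ are in coNP in data complexity, even if they use transitive roles [8]. Transitivity and role hierarchies are known to raise their *combined* complexity [6]. Our choice of maximal witnesses in Section 4 adapts selective filtration for transitive modal logics [7]. Gogacz et al. [9] recently used related unravellings for partially finite models in $\mathcal S$, which has neither inverses nor role inclusions.

**Size of rewritings.** Deriving lower bounds on rewritings from circuit complexity follows Gottlob et al. [10]. Lemma 3 is the classical simulation of nondeterministic machines by logic programs [5, 15], with the size of the program made explicit.

### 1.2 Organization

Sections 2 and 3 give the definitions and state the results. Section 4 describes countermodels by finite sets of states, and Section 5 turns this description into rewritings. Section 6 proves the lower bounds, and Section 7 concludes.

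## 2 DL Preliminaries

### 2.1 $\mathcal{SHOI}$ with Closed Predicates

A *role* is a role name $p$ or its inverse $p^-$. *Concepts* are built from concept names, $\top$, $\bot$ and nominals $\{a\}$ using $\neg,\sqcap,\sqcup,\exists r$ and $\forall r$, with the usual semantics. An *RBox* $\mathcal R$ is a finite set of role inclusions $r\sqsubseteq s$ and transitivity axioms $\mathsf{trans}(p)$. A *TBox over* $\mathcal R$ consists of $\mathcal R$ and finitely many concept inclusions, which may also use role names outside $\mathcal R$. This is the DL $\mathcal{SHOI}$. Omitting the letter $\mathcal H$, $\mathcal O$ or $\mathcal I$ forbids role inclusions, nominals or inverses, respectively.

An *ABox* $\mathcal A$ is a finite nonempty set of assertions $A(a)$ and $p(a,b)$. A *knowledge base* (KB) is a triple $(\mathcal T,\Sigma,\mathcal A)$, where $\Sigma$ is a set of *closed* concept and role names. We write $\mathsf{Ind}$ for its set of individuals. A *model* interprets these individuals as themselves, satisfies $\mathcal T$ and $\mathcal A$, and gives each name in $\Sigma$ exactly the extension listed in $\mathcal A$. Elements outside $\mathsf{Ind}$ are *anonymous*.

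Let $\sqsubseteq^*$ be the least preorder on roles that contains $(r,s)$ and $(r^-,s^-)$ for each $r\sqsubseteq s$ in $\mathcal R$. If $r\sqsubseteq^*s$, we say that $r$ is *below* $s$. We use the following terms.

- A role $t$ is *transitive* if $t\sqsubseteq^*s\sqsubseteq^*t$ for some $s\in\{p,p^-\}$ with $\mathsf{trans}(p)\in\mathcal R$.
- A transitive role $t$ is *directed* if $t\not\sqsubseteq^*t^-$. In that case $t^-$ is directed too.
- $\mathrm{tr}(r)$ is the set of transitive roles $t$ with $r\sqsubseteq^*t$.
- A role is *confined* if it is below a role name in $\Sigma$ or the inverse of one.

We often build models from graphs whose edges are labelled by roles. An *$s$-step* crosses an edge with label $r$ forwards if $r\sqsubseteq^*s$, or backwards if $r^-\sqsubseteq^*s$. An *$s$-path* is a nonempty sequence of consecutive $s$-steps. The *closure* of the graph puts $(x,y)$ into $s$ if there is an $s$-step from $x$ to $y$, or a $t$-path from $x$ to $y$ for some transitive $t\sqsubseteq^*s$. It is the least interpretation of the roles that contains the edges and satisfies $\mathcal R$.

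### 2.2 Normal Form

As in [1], fresh concept names allow us to bring all concept inclusions, in polynomial time, into the forms
$$\textbf{(N1)}\ \ B_1\sqcap\dots\sqcap B_j\sqsubseteq B_{j+1}\sqcup\dots\sqcup B_k,\qquad \textbf{(N2)}\ \ A\sqsubseteq\exists r.B,\qquad \textbf{(N3)}\ \ A\sqsubseteq\forall r.B.$$
Here $A,B$ are concept names, and the $B_i$ are concept names, nominals, $\top$ or $\bot$.

We also apply the usual propagation of universal restrictions [11], while keeping the transitivity axioms. For each $A\sqsubseteq\forall r.B$ obtained so far and each transitive $t\sqsubseteq^*r$, we add
$$A\sqsubseteq\forall t.B_t,\qquad B_t\sqsubseteq\forall t.B_t,\qquad B_t\sqsubseteq B,\tag{1}$$
where $B_t$ is fresh. Every model extends to these inclusions by interpreting $B_t$ as $B\sqcap\forall t.B$. The resulting TBox is in *normal form*.

## 3 Ontology-Mediated Queries

An OMQ is a triple $Q=(\mathcal T,\Sigma,q)$, where $q$ is a conjunctive query. Its size $|Q|$ is its number of symbols. We evaluate it over ABoxes that use only concept and role names from $Q$. The set $\mathsf{cert}(Q,\mathcal A)$ consists of the tuples $\vec a$ over $\mathsf{Ind}$ such that $q(\vec a)$ holds in every model of $(\mathcal T,\Sigma,\mathcal A)$.

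A *rewriting* of $Q$ is a Datalog program $P$ with negation and constants, together with a predicate $\mathsf{ans}$, such that $\vec a\in\mathsf{cert}(Q,\mathcal A)$ iff $\mathsf{ans}(\vec a)$ belongs to every stable model of $P\cup\mathcal A$.

The next notions are from [1]. A *c-variable* is an answer variable, or a variable that occurs in an atom with a closed concept name or a confined role. An OMQ is *c-safe* if all its variables are c-variables. It is *c-acyclic* if deleting the role atoms between c-variables leaves a forest, without loops or parallel atoms, in which each component has exactly one c-variable.

Every c-acyclic OMQ can be turned into an equivalent c-safe one in polynomial time [1, Lemma 2]. One keeps the atoms on c-variables, expresses the tree at each c-variable $x$ by a concept $C_x$ built with $\sqcap$ and $\exists$, and replaces the tree by a fresh atom $A_x(x)$, adding $C_x\sqsubseteq A_x$ to the TBox. This argument is independent of the RBox. Since $C_x$ occurs on the left, normalizing the new inclusion creates no inclusion of form (N2).

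**Definition 1.** An RBox is *polarized* if no role is below both a directed role and its inverse. A *fork* is a pair of roles $r_0,r_1$ below a common directed role such that $\mathrm{tr}(r_0)$ and $\mathrm{tr}(r_1)$ are incomparable under inclusion. The *level* of an RBox is

- 0, if it has no directed role;
- 1, if it has a directed role but no fork, and every role below a directed role is transitive;
- 2, if it has no fork, and some non-transitive role is below a directed role;
- 3, if it has a fork.

The level is computable in polynomial time. Every RBox whose inclusions are between role names is polarized.

For lower bounds on size we use the following hypothesis. It is implied by the usual derandomization assumption that $\mathrm{DTime}(2^{O(\ell)})$ requires nondeterministic circuits of size $2^{\Omega(\ell)}$; see [14].

> **(H)** For some $\varepsilon>0$, some language in ExpTime requires nondeterministic circuits of size greater than $2^{\ell^\varepsilon}$ for infinitely many input lengths $\ell$.

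**Theorem 1.** *Fix a polarized RBox $\mathcal R$, and consider the c-acyclic OMQs $Q$ whose TBox is over $\mathcal R$.*

- *At level 0, rewritings are computable in polynomial time.*
- *At level 1, rewritings are computable in time $2^{|Q|^{O(1)}}$. Under (H), an infinite family of OMQs requires size $2^{|Q|^{\Omega(1)}}$.*
- *At level 2, rewritings are computable in time $2^{2^{|Q|^{O(1)}}}$. Under (H), an infinite family of OMQs requires size $2^{2^{|Q|^{\Omega(1)}}}$.*
- *At level 3, some OMQ is ExpTime-complete in data complexity. It has no rewriting unless NP = ExpTime.*

*At levels 0–2, every such OMQ is in coNP in data complexity. At levels 1–3, there is no polynomial time translation unless NExpTime = 2ExpTime. All lower bounds hold for Boolean c-safe OMQs without nominals and without closed roles.*

In the second theorem the RBox is not fixed.

**Theorem 2.** *The following hold for c-acyclic OMQs with closed predicates.*

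1. *For $\mathcal{SHO}$, rewritings are computable in polynomial time.*
2. *For $\mathcal{SI}$ and $\mathcal{SOI}$, they are computable in exponential time, and the lower bounds of level 1 apply.*
3. *For $\mathcal{SHI}$ and $\mathcal{SHOI}$, query answering is ExpTime-complete in both data and combined complexity.*

## 4 Characterization of Countermodels

Fix a c-safe OMQ in normal form and an ABox. Let $n=|\mathsf{Ind}|$, and let $m$ bound both the size of the OMQ and its number of roles, inverses included.

A *core* is an interpretation $\mathcal C$ with domain $\mathsf{Ind}$ that meets all requirements on a model, except possibly the inclusions (N2). The restriction of a model to $\mathsf{Ind}$ is a core, and we say that the model *extends* it. By c-safety, a model and its core agree on $q(\vec a)$. Hence $\vec a$ fails to be a certain answer iff some core falsifies $q(\vec a)$ and can be extended.

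In [1], extendability is decided by eliminating concept types. Here an extension must also avoid creating new transitive connections between individuals. We therefore record which individuals an anonymous element reaches.

### 4.1 States

Fix a core $\mathcal C$. The *type* $\mathrm{tp}(x)$ of an element is the set of concept names and nominals of the OMQ that it satisfies.

**Definition 2.** A *state* $u$ consists of a type $\mathrm{tp}(u)$ and a set $S_t(u)\subseteq\mathsf{Ind}$ for each transitive role $t$. The type must satisfy (N1) and contain no nominal and no closed name. A *node* is a state or an individual. For an individual $a$, we take its type in $\mathcal C$ and put $S_t(a)=\{b\mid(a,b)\in t^{\mathcal C}\}$. For every node $u$, let $S_t^+(u)=S_t(u)\cup(\{u\}\cap\mathsf{Ind})$.

For nodes $u,v$, we write $u\to_r v$ if the following hold.

- **(E1)** For each $A\sqsubseteq\forall s.B$ in $\mathcal T$: if $r\sqsubseteq^*s$ and $A\in\mathrm{tp}(u)$, then $B\in\mathrm{tp}(v)$; and if $r^-\sqsubseteq^*s$ and $A\in\mathrm{tp}(v)$, then $B\in\mathrm{tp}(u)$.
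- **(E2)** For each $t\in\mathrm{tr}(r)$, we have $S_t(u)\supseteq S_t^+(v)$ and $S_{t^-}(v)\supseteq S^+_{t^-}(u)$.
- **(E3)** If $u,v$ are both individuals, or if $r$ is confined, then $(u,v)\in r^{\mathcal C}$.

A set $\Pi$ of states is *adequate* if, for each $u\in\mathsf{Ind}\cup\Pi$ and each $A\sqsubseteq\exists r.B$ in $\mathcal T$ with $A\in\mathrm{tp}(u)$, there is a *witness* $v\in\mathsf{Ind}\cup\Pi$ with $u\to_r v$ and $B\in\mathrm{tp}(v)$.

The state of an anonymous element $x$ of a model $\mathcal I$ consists of its type and the sets $S_t(x)=\{b\in\mathsf{Ind}\mid(x,b)\in t^{\mathcal I}\}$.

**Proposition 1.** *If a model extends $\mathcal C$, then the states of its anonymous elements form an adequate set. Conversely, let $\Pi$ be adequate. Interpret concept names on $\mathsf{Ind}\cup\Pi$ according to the types, and each role $r$ as $\to_r$. The result is a model $\mathcal J_\Pi$ that extends $\mathcal C$.*

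*Proof.* If $(x,y)\in r^{\mathcal I}$, then the corresponding nodes satisfy (E1) by (N3), (E2) by transitivity, and (E3) because $\mathcal I$ extends $\mathcal C$ and respects $\Sigma$. This gives the first claim.

For the second claim, the definition shows that $\to_{r^-}$ is the converse of $\to_r$, and that $r\sqsubseteq^*s$ implies ${\to_r}\subseteq{\to_s}$. Pairs in $r^{\mathcal C}$ satisfy (E1) and (E2). Hence, by (E3), $\mathcal J_\Pi$ restricts to $\mathcal C$ and respects the closed roles. The conditions on types take care of closed concepts, nominals and (N1). Adequacy gives (N2), and (E1) gives (N3).

It remains to show that $u\to_t v\to_t v'$ implies $u\to_t v'$ for transitive $t$. The containments in (E2) compose. In particular, if $u,v'$ are individuals, then $v'\in S_t(u)$, that is, $(u,v')\in t^{\mathcal C}$. If $t$ is confined, both given pairs lie in the transitive relation $t^{\mathcal C}$. So (E3) holds.

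For (E1), take $A\sqsubseteq\forall s.B$ with $t\sqsubseteq^*s$ and $A\in\mathrm{tp}(u)$. If this inclusion was added in (1), then $B\sqsubseteq\forall s.B$ is also present, and $B$ passes to $v$ and then to $v'$. Otherwise $B_t$ passes to $v$ and then to $v'$, and $B_t\sqsubseteq B$ applies. The other half of (E1) is the same argument for $t^-$. ∎

Given a set $\Pi_0$ of states, we can decide whether it has an adequate subset in time polynomial in $|\Pi_0|+n+m$. We repeatedly delete states that lack a witness, and finally check that the individuals have their witnesses. We call this procedure *elimination*.

There are at most $2^{m+mn}$ states, which is exponential in the data. We next identify cases in which fewer suffice.

### 4.2 TBoxes without Inverse Roles

For a type $\tau$, an individual $a$ and a set $X$ of transitive role names, let $\sigma(\tau,a,X)$ be the state with type $\tau$ and the following sets, for each transitive role name $t$:
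$$(S_t,\,S_{t^-})=\begin{cases}(S_t(a),\,S^+_{t^-}(a))&\text{if }t\in X,\\(\mathsf{Ind},\,\emptyset)&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Suppose that no inverse occurs in a role inclusion or in an inclusion (N2). If $\mathcal C$ can be extended, then there is an adequate set of states of the form $\sigma(\tau,a,X)$.*

*Proof.* Let $\mathcal I$ extend $\mathcal C$. Take all states $\sigma(\mathrm{tp}(x),a,X)$ such that $x$ is anonymous and $(a,x)\in t^{\mathcal I}$ for all $t\in X$. For a role name $r$, the set $\mathrm{tr}(r)$ consists of role names. We transfer witnesses from $\mathcal I$. Conditions (E1) and (E3) are inherited, so only (E2) needs checking.

If an individual $a$ has an anonymous $r$-witness $y$, then $a\to_r\sigma(\mathrm{tp}(y),a,\mathrm{tr}(r))$. Witnesses inside $\mathcal C$ are kept.

Now consider $u=\sigma(\mathrm{tp}(x),a,X)$ and an $r$-witness $y$ of $x$. If $y$ is anonymous, then $u\to_r\sigma(\mathrm{tp}(y),a,X\cap\mathrm{tr}(r))$, since the sets compared in (E2) are equal. If $y$ is an individual, then $u\to_r y$. Indeed, (E2) is trivial for $t\notin X$, and for $t\in X\cap\mathrm{tr}(r)$ it follows from $(a,y)\in t^{\mathcal C}$. ∎

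### 4.3 RBoxes without Forks

A state has *width at most $w$* if each of its sets $S_t$ equals $\bigcup_{b\in G}S_t^+(b)$ for some set $G$ of at most $w$ individuals, which may depend on $t$. There are at most $2^m(n+1)^{mw}$ such states.

Transitive roles that are not directed cause no difficulty. If $t\sqsubseteq^*t^-$ and $b\in S_t(x)$ in a model, then $S_t(x)=S_t^+(b)$. At level 0, therefore, all states occurring in models have width at most 1.

Now suppose that $\mathcal R$ has a directed role but no fork. For each directed $t$, the sets $\mathrm{tr}(r)$ with $r\sqsubseteq^*t$ form a chain. Let $h\le m$ bound the number of sets in each such chain. Put $K=m$ at level 1 and $K=m2^m$ at level 2, and let
$$L=(K+1)^h,\qquad w=m(m+1)^{2L}+1.$$

**Lemma 2.** *If $\mathcal C$ can be extended, then there is an adequate set of states of width at most $w$.*

*Proof.* Start with any adequate set $\Pi$. We choose witnesses so that few states are reachable along any one directed role, and then unravel.

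*Step 1: choosing witnesses.* For each role $r$, define a preorder $\preceq_r$ on $\Pi$. If $r$ is transitive, it is the reflexive closure of $\to_r$. Otherwise, $v\preceq_r v'$ means that $(v,v')$ satisfies (E2) for $r$. For states $v,v'$ we have:
$$\text{if }\mathrm{tr}(r)\subseteq\mathrm{tr}(r')\text{ and }v\to_{r'}v',\text{ then }v\preceq_r v'.\tag{2}$$
For non-transitive $r$ this is immediate. For transitive $r$ it holds because $r\in\mathrm{tr}(r')$, that is, $r'\sqsubseteq^*r$.

Let $\alpha=A\sqsubseteq\exists r.B$. If $r$ is transitive, then $\alpha$ has a single *key* $\kappa=\alpha$, and $\Pi_\kappa$ consists of the states in $\Pi$ whose type contains $B$. Otherwise, $\alpha$ has a key $\kappa=(\alpha,\tau)$ for each type $\tau\ni B$, and $\Pi_\kappa$ consists of the states in $\Pi$ of type $\tau$. The inclusions whose role is below a directed role have at most $K$ keys in total.

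Choose one *representative* from each maximal equivalence class of the finite preorder $(\Pi_\kappa,\preceq_r)$. Then:
$$\text{if }v,v'\text{ are representatives for }\kappa\text{ and }v\preceq_r v',\text{ then }v=v'.\tag{3}$$

Suppose that $v\in\Pi_\kappa$ is an $\alpha$-witness for a node $u$, and let $v'\succeq_r v$ be a representative for $\kappa$. Then $v'$ is also a witness. For transitive $r$, this is the transitivity of $\to_r$. Otherwise, (E1) holds because $v,v'$ have the same type, (E2) holds by composition, and (E3) is vacuous.

We can thus fix a witness $\mathrm{wit}(u,\alpha)$, for each $u\in\mathsf{Ind}\cup\Pi$ and each applicable $\alpha$, that is either an individual or a representative for a key of $\alpha$.

*Step 2: bounding reachability.* For directed $t$, let $D_t$ be the graph on $\Pi$ with an edge from $u$ to $\mathrm{wit}(u,\alpha)$ whenever the latter is a state and the role $r$ of $\alpha$ is below $t$. The edge carries the key of its witness. Its *rank* is the position of $\mathrm{tr}(r)$ in the chain for $t$, with the smallest set having rank 1.

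Consider a simple path in $D_t$ and a segment of it in which all ranks are at least $j$. No two edges of rank $j$ in this segment have the same key, since their targets would coincide by (2) and (3). So the segment has at most $K$ edges of rank $j$. If $f(j)$ is the greatest length of such a segment, then
$$f(h+1)=0,\qquad f(j)+1\le(K+1)\,(f(j+1)+1).$$
Hence simple paths have fewer than $L$ edges. Out-degrees are at most $m$, so at most $(m+1)^L$ states are reachable in $D_t$ from any given state.

*Step 3: unravelling.* We build a graph and a map $\pi$ from its elements to nodes. Start with $\mathcal C$ and $\pi(a)=a$. For each element $x$ and each $\alpha=A\sqsubseteq\exists r.B$ applicable to $\pi(x)$, let $v=\mathrm{wit}(\pi(x),\alpha)$.

- If $v$ is an individual, add an $r$-edge from $x$ to $v$, called a *link*.
- Otherwise, add an $r$-edge from $x$ to a fresh child $y$, and put $\pi(y)=v$.

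Give each $x$ the type of $\pi(x)$, and let $\mathcal U$ be the closure of this graph. The map $\pi$ is a type-preserving homomorphism from $\mathcal U$ to $\mathcal J_\Pi$ that sends anonymous elements to states. So $\mathcal U$ satisfies (N1) and (N3), respects $\Sigma$, and has core $\mathcal C$. It satisfies (N2) and $\mathcal R$ by construction.

Let $x$ be anonymous and $t$ directed. Let $G$ be the set of individuals reached from $x$ by a $t$-path whose inner elements are anonymous. Then $S_t(x)=\bigcup_{b\in G}S_t^+(b)$. A shortest such path to $b\in G$ goes up the tree from $x$ to some $y$, and then down to some $z$; either part may be empty. Its last step follows a link from $z$ or leads to the individual at the root of the tree.

Edges crossed upwards have labels below $t^-$. Let $y_0$ be the highest anonymous element that $x$ reaches by zero or more upward $t$-steps. Then $\pi(y)$ is reachable from $\pi(y_0)$ in $D_{t^-}$, and $\pi(z)$ is reachable from $\pi(y)$ in $D_t$. By Step 2, $\pi(z)$ has at most $(m+1)^{2L}$ possible values. Each value determines at most $m$ link targets, so $|G|\le w$.

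Thus all states of $\mathcal U$ have width at most $w$. They form an adequate set by Proposition 1. ∎

## 5 Rewriting into Datalog with Negation

We pass from algorithms to programs by a general lemma.

**Lemma 3.** *Fix a nondeterministic Turing machine $M$. Let $Q$ be an OMQ and $e$ a number. Suppose that, on every input $(Q,\mathcal A,\vec a)$ with $n$ individuals, $M$ stops within $(n+2)^e$ steps, and has an accepting run iff $\vec a\notin\mathsf{cert}(Q,\mathcal A)$. Then a rewriting of $Q$ is computable from $Q$ and $e$ in time polynomial in $|Q|+e$.*

*Proof.* The program collects $\mathsf{Ind}$ and the set $\Delta=\mathsf{Ind}\cup\{0,1\}$. It guesses a binary relation on $\Delta$ by two rules that negate each other, and constraints force this relation to be a linear order beginning with $0,1$. It also guesses $\vec a$, with one singleton predicate per component.

Time points and tape cells are $e'$-tuples over $\Delta$, where $e'=O(e+|Q|)$. Their lexicographic successor relation is defined by $O(e')$ rules of length $O(e')$. The initial tape contains $Q$, followed by the bit tables of $\mathsf{Ind}$, of the input predicates and of the guessed singletons, with separators between rows. This takes one rule per symbol of $Q$ and constantly many rules per table. Within our choice of $e'$, we may assume that $M$ has one tape and reads this format.

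The program guesses one nondeterministic choice per time point. The usual rules [5] then derive each configuration from its predecessor. Finally, the program derives $\mathsf{ans}(\vec x)$ for every tuple $\vec x$ over $\mathsf{Ind}$, except when $\vec x=\vec a$ and the run accepts.

Apart from the guesses and their constraints, the program is stratified. Its stable models therefore correspond to the choices of an order, a tuple and a run. So $\mathsf{ans}(\vec a)$ is missing from some stable model iff $M$ accepts $(Q,\mathcal A,\vec a)$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* First make the OMQ c-safe and normalize it. The machine guesses a core, checks that it falsifies $q(\vec a)$, and runs elimination on a set $\Pi_0$. This is sound for every $\Pi_0$ by Proposition 1. By Section 4, it is complete for the following choices.

| Case | $\Pi_0$ | Exponent $e$ |
|---|---|---|
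| $\mathcal{SHO}$ | all $\sigma(\tau,a,X)$ | $O(m)$ |
| level 0 | states of width at most 1 | $O(m)$ |
| level 1 | states of width at most $w$ | $2^{O((m+1)^h\log m)}$ |
| level 2 | states of width at most $w$ | $2^{2^{O(m^2)}}$ |

Lemma 3 gives the rewritings. The number $h$ is constant for a fixed RBox. In $\mathcal{SOI}$, the level is at most 1 and we can take $h=1$. For a fixed OMQ the exponent is constant, which gives the coNP bounds.

For arbitrary $\mathcal{SHOI}$ TBoxes, we enumerate all cores and run elimination on all states. This takes deterministic time exponential in a polynomial of $m+n$. ∎

If NP = ExpTime, the last bound and Lemma 3 yield polynomial rewritings for all c-acyclic $\mathcal{SHOI}$ OMQs. So any unconditional superpolynomial lower bound on these rewritings would separate NP from ExpTime.

## 6 Lower Bounds

All lower bounds come from one reduction. An anonymous element stores a configuration as a set of individuals that it reaches along a directed role. The RBox determines how long a configuration can be enforced.

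### 6.1 Row Systems

A *row system with $N$ columns* consists of disjoint finite sets $V_1,\dots,V_N$ with union $V$, a set $V^{\rm in}\subseteq V$, and relations $H_0,H_1\subseteq V\times V$. A *row* is a subset of $V$ with exactly one element in each $V_i$. A *solution* is a family of rows $(\omega_u)_{u\in\{0,1\}^*}$ such that
$$\omega_\epsilon\subseteq V^{\rm in},\qquad \omega_u\times\omega_{ud}\subseteq H_d\quad\text{for all }u\in\{0,1\}^*,\ d\in\{0,1\}.$$

**Lemma 4.** *Fix an alternating Turing machine all of whose computations halt. Given an input and a number $N$ that bounds its length and the space used, one can construct, in time polynomial in $N$, a row system with $N$ columns that has a solution iff the input is accepted.*

*Proof.* Assume that every configuration has successors numbered 0 and 1, and that halting configurations repeat forever. Annotate the cell under the head with a freely chosen bit. In direction $d$, a universal configuration moves to successor $d$, and any other configuration moves to the successor named by its bit. The input is accepted iff some annotated binary computation tree avoids rejecting states. Apart from the new bit, the next content of a cell is determined by $d$ and the three surrounding cells.

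Let $V_i$ consist of the tuples $(i,\gamma,\gamma_{-1},\gamma_0,\gamma_1)$ of cell contents in which $\gamma$ has no rejecting state. Here $\gamma$ describes cell $i$, and $\gamma_j$ describes cell $i+j$ of the previous configuration; it must be blank if that cell is off the tape. Let $V^{\rm in}$ contain the tuples whose $\gamma$ agrees with the initial configuration, up to the bit.

Put $\big((i,\gamma,\dots),(j,\gamma',\gamma'_{-1},\gamma'_0,\gamma'_1)\big)$ into $H_d$ iff $\gamma'$ can follow the window $\gamma'_{-1}\gamma'_0\gamma'_1$ in direction $d$, and $\gamma=\gamma'_{i-j}$ whenever $|i-j|\le1$. By induction on $|u|$, a solution spells out an annotated computation tree without rejecting states. Conversely, every such tree yields a solution. ∎

### 6.2 Writing a Row

Fix a polarized RBox and a directed role $t$. By polarization, a $t$-step can cross an edge whose label is below $t$ only forwards. For now we allow *negative assertions* $\neg s(a,b)$ in ABoxes. Section 6.3 replaces them by a query.

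We describe three *writers*. Each consists of concept inclusions with a distinguished name $W$, and of assertions about the elements of $V$ and some *control individuals*. An equation such as $B=V$ means that $B$ is closed and that the ABox lists this extension. Each writer has the following property.

> **(W)** In every model, every element of $W$ has a $t$-successor in each of $V_1,\dots,V_N$.

For each row $\omega$ we also give a *gadget*: a finite graph, with its root in $W$, whose closure satisfies the writer. We write $\omega(i)$ for the element of $\omega$ in $V_i$.

**(I) A writer for $N=2^k$.** Index the columns by bit strings of length $k$. Put $L_0=W$, and take the inclusions
$$L_{j-1}\sqsubseteq\exists t.(L_j\sqcap\exists t^-.A_{j,\beta})\quad(1\le j\le k,\ \beta\in\{0,1\}),\qquad L_k\sqsubseteq\exists t.B.$$
Let $A_{j,\beta}=\{a_{j,\beta}\}$ and $B=V$. Assert $\neg t(a_{j,\beta},b)$ whenever $b\in V_i$ and the $j$-th bit $i_j$ of $i$ differs from $\beta$.

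To prove (W), start in $W$, follow the witnesses selected by the bits of $i$, and take a final witness $b\in B$. By transitivity, $t(a_{j,i_j},b)$ holds for every $j$. Hence $b\in V_i$.

The gadget is a full binary tree of depth $k$, with $t$-edges leading away from the root. Its nodes at depth $j$ form $L_j$. There is a $t$-edge from $a_{j,\beta}$ to each node of depth $j$ whose address ends in $\beta$, and a $t$-edge from leaf $i$ to $\omega(i)$. Thus $a_{j,\beta}$ reaches $\omega(i)$ only if $i_j=\beta$.

**(II) A writer for $N=2^\lambda$, where $\lambda=2^k-1$.** Suppose that $r\sqsubseteq^*t$ is not transitive. We build the same tree with depth $\lambda$, counting depths in binary. Use $k$ open concept names to encode a number $C$, and $k$ closed ones to encode a number $C'$. Take the inclusions
$$W\sqsubseteq L\sqcap[C=0],\qquad L\sqcap[C=\lambda]\sqsubseteq\exists t.B,$$
$$L\sqcap[C\ne\lambda]\sqsubseteq\exists r.(L\sqcap\exists r^-.A_\beta)\qquad(\beta\in\{0,1\}).$$
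Add the standard universal restrictions, of total size $O(k^2)$, which say the following for all $(x,y)\in r$ with $y\in L$:

- if $x\in L$, then $C(y)=C(x)+1\bmod 2^k$;
- if $x\in A_0\sqcup A_1$, then $C(y)=C'(x)$.

Let $A_\beta=\{a_{j,\beta}\mid1\le j\le\lambda\}$, $C'(a_{j,\beta})=j$ and $B=V$. The negative assertions are as in (I).

The counters force the witness in $A_\beta$ at depth $j$ to be $a_{j,\beta}$, so (W) follows as before. The gadget is also as before, except that tree edges and edges from control individuals have label $r$. Its tree nodes belong to $L$ and carry their depth in $C$.

The universal restrictions survive taking the closure. In fact, in *any* graph with labels $r$ and $t$, the closure interprets $r$ as exactly the set of $r$-edges. Backward $r$-steps are excluded by polarization. Moreover, $t\not\sqsubseteq^*r$, since $r$ is not transitive. Finally, if a transitive $s\sqsubseteq^*r$ had a step, this step would cross an $r$-edge forwards. Then $r\sqsubseteq^*s$, and $r$ would be transitive.

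**(III) A writer for every $N$ divisible by 4.** Suppose that $r_0,r_1\sqsubseteq^*t$ form a fork. Read the indices of $r$ and $s$ modulo 2, and choose $s_i\in\mathrm{tr}(r_i)\setminus\mathrm{tr}(r_{i+1})$. Read the indices of $X,A,B$ modulo 4. The inclusions are $W\sqsubseteq X_1\sqcap\exists r_1^-.\mathsf{First}$ and, for $p\in\mathbb Z_4$,
$$X_p\sqsubseteq\exists r_p.\Big(\exists r_p.(B_p\sqcap\mathsf{Last})\ \sqcup\ \big(\exists r_p.B_p\sqcap X_{p+1}\sqcap\exists r_{p+1}^-.A_{p+1}\big)\Big).$$
They do not depend on $N$. The control individuals are $a_1,\dots,a_N$. With congruences taken modulo 4, put
$$A_p=\{a_i\mid i\equiv p\},\quad B_p=\bigcup_{i\equiv p}V_i,\quad \mathsf{First}=\{a_1\},\quad\mathsf{Last}=V_N.$$
For all $i,j$ and $b\in V_j$, assert
$$\neg s_i(a_i,b)\ \text{ if }j>i,\qquad\qquad\neg t(a_i,b)\ \text{ if }j<i-1.\tag{4}$$
Intuitively, the short $s_i$-paths prevent a chain from skipping columns, and the long $t$-paths prevent it from going back.

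To prove (W), call $x$ an *$i$-element* if $x\in X_i$ and $r_i(a_i,x)$ holds. Every element of $W$ is a 1-element. An $i$-element $x$ has an $r_i$-successor $y$ that satisfies one of the two disjuncts. That disjunct gives an $r_i$-successor $b$ of $y$, with $b\in V_j$ for some $j\equiv i$. The path $a_i,x,y,b$ yields both $s_i(a_i,b)$ and $t(a_i,b)$. By (4) we have $i-1\le j\le i$, and so $j=i$. Thus every $i$-element has a $t$-successor in $V_i$.

If $i<N$, then $b\notin\mathsf{Last}$, so the disjunct is the second one. Hence $y$ is an $l$-element for some $l\equiv i+1$. The path $a_l,y,b$ gives $t(a_l,b)$, and so $l\le i+1$. By the previous paragraph, $y$ has a $t$-successor $b'\in V_l$. Then $t(a_i,b')$ holds, and so $l\ge i-1$. Therefore $l=i+1$, and (W) follows by induction.

The gadget has nodes $x_1,\dots,x_{N+1}$ and root $x_1$. For $i\le N$, it puts $x_i$ into $X_i$ and has the edges
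$$a_i\xrightarrow{\ r_i\ }x_i\xrightarrow{\ r_i\ }x_{i+1}\xrightarrow{\ r_i\ }\omega(i).$$
A $t$-path from $a_i$ reaches $\omega(j)$ only if $j\ge i-1$. For the assertions on $s_i$, consider the set
$$Z_i=\{a_j,x_j\mid j\ge i+2\}\ \cup\ \bigcup_{j>i}V_j.\tag{5}$$
The only edge between $Z_i$ and its complement leads from $x_{i+1}$ to $x_{i+2}$. Its label $r_{i+1}$ is not below $s_i$, so no $s_i$-step enters $Z_i$. Since $a_i\notin Z_i$, the gadget satisfies (4).

### 6.3 Connecting the Rows

Consecutive rows must be compared, while transitivity must not compare rows that are further apart. We achieve this by reversing the direction of $t$ at every step.

**Proposition 2.** *For each writer there is a Boolean c-safe OMQ $Q$ over $\mathcal R$, without nominals or closed roles, with the following property. From a row system whose number of columns suits the writer, one can compute in polynomial time an ABox over which $Q$ is not entailed iff the system has a solution. The OMQ depends only on $\mathcal R$ and the writer's inclusions, and its size is linear in theirs.*

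*Proof. The knowledge base.* A *tag* is either the symbol $\circ$, of *phase* 0, or a pair $(p,d)\in\mathbb Z_4\times\{0,1\}$, of phase $p$. The empty word has tag $\circ$, and a word $ud$ has tag $(|ud|\bmod4,\,d)$.

For each tag $g$, take a copy of the writer with its own concept names and individuals, marked by a superscript $g$. For the tag $\circ$, use the columns $V_i\cap V^{\rm in}$. In copies of even phase, replace every role by its inverse. There, (W) provides $t$-predecessors, and the edges of the gadgets are reversed.

Put $t_p=t$ for even $p$ and $t_p=t^-$ for odd $p$. For each tag $g$ of phase $p$ and each $g'=(p+1,d)$, add
$$W^g\sqsubseteq\exists t_p.W^{g'},\qquad\qquad\neg t_p(b^g,c^{g'})\quad\text{for all }(b,c)\notin H_d.\tag{6}$$
Finally, assert $W^\circ(o)$ for a fresh individual $o$.

*From a model to a solution.* Put $y_\epsilon=o$. Using (6), choose for each word $ud$ a $t_{|u|}$-successor $y_{ud}$ of $y_u$ that lies in $W^{g'}$, where $g'$ is the tag of $ud$. By (W), choose a row $\omega_u$ at each $y_u$, using the copy for the tag of $u$.

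Let $b\in\omega_u$ and $c\in\omega_{ud}$, and let $g,g'$ be the tags of $u,ud$. Consecutive elements of $b^g,y_u,y_{ud},c^{g'}$ are related by $t_{|u|}$. By transitivity and (6), $(b,c)\in H_d$. So the rows form a solution.

*From a solution to a model.* For each word $u$, take the gadget for $\omega_u$ in the copy for the tag of $u$. Call its root $y_u$, and identify $y_\epsilon$ with $o$. Gadgets with the same tag share the individuals of their writer, and gadgets are otherwise disjoint. Join $y_u$ and $y_{ud}$ by a $t$-edge that leads from the root of even depth to the root of odd depth. Take the closure.

All existential requirements are met, and the closed names have their listed extensions. For writer (II), the observation on the closure of $r$ shows that the universal restrictions hold. For writer (III), the argument with (5) still applies when $Z_i$ includes the nodes $x_j$, $j\ge i+2$, of all gadgets with the given tag. So the negative assertions on $s_0,s_1$ hold.

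It remains to check the negative assertions on $t$. Each individual of a writer has only outgoing or only incoming edges, so no $t$-path passes through it. Tree edges lead towards the root in gadgets of even depth, and away from the root in gadgets of odd depth. Therefore a $t$-path either stays in one gadget, or goes from a gadget of even depth into an adjacent one and ends there.

A path between individuals with the same tag is of the first kind, and was checked in Section 6.2. Now consider a $t_p$-path from $b^g$ to $c^{g'}$, with $g,g'$ as in (6). It joins adjacent gadgets $u,u'$ with these tags. Since $p+1\not\equiv p-1\pmod4$, the word $u'$ is a child of $u$, and its tag shows that $u'=ud$. Hence $(b,c)\in\omega_u\times\omega_{ud}\subseteq H_d$, and (6) holds.

*Removing the negative assertions.* After swapping arguments where necessary, the negative assertions use at most three role names $p_1,\dots,p_c$. Take fresh role names $f_j,f'_j$ and a fresh closed concept name $D$, asserted of all individuals. The query is
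$$\exists z\,\vec x\,\vec y.\ \ D(z)\wedge\bigwedge_{j\le c}\big(D(x_j)\wedge D(y_j)\wedge f_j(z,x_j)\wedge f'_j(z,y_j)\wedge p_j(x_j,y_j)\big).$$
It is c-safe. Add an individual $*$ with $p_j(*,*)$ for all $j$. Replace each negative assertion $\nu=\neg p_j(a,b)$ by a fresh individual $z_\nu$ with the assertions $f_j(z_\nu,a)$ and $f'_j(z_\nu,b)$, and with $f_i(z_\nu,*)$ and $f'_i(z_\nu,*)$ for all $i\ne j$.

A model that violates $\nu$ satisfies the query with $z=z_\nu$. So a countermodel satisfies all negative assertions and yields a solution.

Conversely, extend the model built from a solution by exactly these new assertions, closing the loops at $*$ under $\mathcal R$. The new elements trigger no concept inclusion, so the result is a model. A match of the query would send $z$ to some $z_\nu$ and exhibit a violation of $\nu$. Hence the query is false in it. ∎

### 6.4 Consequences for Rewritings

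*Proof of the lower bounds in Theorems 1 and 2.* Alternating polynomial space equals ExpTime, and alternating exponential space equals 2ExpTime [4]. Also, for a program of size $s$, non-entailment over $\mathcal A$ is decidable in nondeterministic time
$$(|\mathcal A|+s)^{O(s)},\tag{7}$$
by grounding the program and then guessing and checking a stable model.

*Level 3.* Writer (III) gives one fixed OMQ. By Lemma 4 and Proposition 2, every ExpTime language reduces in polynomial time to its non-entailment problem. As ExpTime is closed under complement, the OMQ is ExpTime-hard in data complexity. By (7), a rewriting would put ExpTime inside NP. The last RBox in the table of Section 1 then gives Theorem 2(3).

*Size at levels 1 and 2.* Let $Q_k$ be the OMQ obtained from writer (I) at level 1, and from writer (II) at level 2. It has size $O(k^2)$ and handles $N_k=2^k$ or $N_k=2^{2^k-1}$ columns, respectively. In both cases $N_{k+1}\le2N_k^2$. Let $\mu_k$ be the least size of a rewriting of $Q_k$.

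Take a language as in (H), decided in alternating space $\ell^c$ for large $\ell$. For each such $\ell$, choose the least $k$ with $N_k\ge\ell^c$. Then $N_k\le2\ell^{2c}$, so the ABox for an input of length $\ell$ is computable in time polynomial in $\ell$. Hard-wiring a smallest rewriting and applying (7) gives nondeterministic circuits of size $(\ell+\mu_k)^{O(\mu_k)}$ for length $\ell$.

By (H), it follows that $\mu_k\ge\ell^{\varepsilon/2}$ for infinitely many $\ell$. Hence there is a $\delta>0$ with $\mu_k\ge N_k^\delta$ for infinitely many $k$. This gives both bounds.

*Translation time.* Writer (I) is available at levels 1–3. Suppose that its OMQs $Q_k$ can be rewritten in polynomial time. A language in 2ExpTime is decided in alternating space $2^k$, with $k$ polynomial in the input length. Given an input, compute the rewriting of $Q_k$ and the ABox of size $2^{O(k)}$. By (7), membership is then decidable in nondeterministic time $2^{k^{O(1)}}$. So 2ExpTime = NExpTime.

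For $\mathcal R=\{\mathsf{trans}(t)\}$, the OMQs of writer (I) are in $\mathcal{SI}$. This completes Theorem 2(2). ∎

## 7 Conclusions and Future Work

With closed predicates, a transitive role lets an anonymous element store a set of individuals, and inverse roles let a model compare such sets repeatedly. For polarized RBoxes, the role hierarchy determines how many individuals may be needed to describe one set: one, exponentially many, doubly exponentially many, or a number that grows with the data. Under the stated assumptions, these four cases give the four costs of rewriting in Theorem 1.

Two extensions remain open. The first concerns RBoxes that are not polarized, such as those with a symmetric subrole of a directed role. The upper bounds of Section 5 hold for them unchanged, but writers (II) and (III) use polarization, and we do not claim a classification. The second concerns arbitrary conjunctive queries. Our lower bounds apply to them, but their variables can inspect anonymous elements directly, so the boundary of coNP may lie elsewhere.
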